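# MINIMAX TRANSFER LEARNING WITHOUT THE GAUSSIAN SURROGATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much a source task can help a target task depends on the distance between them. The minimax problem under a bound on this distance has been solved for a Gaussian surrogate of the data, when the bound is small and known. We study the original multinomial problem for every value of the bound. Under the K-L divergence and the Hellinger distance, we determine the minimax risk for large alphabets, including its leading constant, through a single-letter Poisson formula. Under the K-L divergence, one estimator attains this formula up to a small additive error without knowing the distance. When every symbol has a large expected count, we obtain a closed form, attained by one explicit algorithm for the K-L, Hellinger and $\chi^2$ measures at all distances. Finally, we prove that the Gaussian answer is wrong when the expected counts are allowed to stay bounded.

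## 1 INTRODUCTION

Transfer learning uses samples of a source task to make up for scarce target samples. A weak way to relate the two tasks is to bound the distance between their distributions. The paper *Robust Transfer Learning Based on Minimax Principle*, cited below as [RTL], proposes to minimize the worst-case risk under such a bound.

The main result of [RTL], its Theorem 3.1, finds that the minimax estimator combines the two empirical distributions linearly, with a coefficient given by Bessel functions. It has four restrictions. The multinomial law of the data is replaced by a Gaussian law. The K-L divergence is replaced by a quadratic form. The radius $D$ must satisfy $D^2\le|\mathcal X||\mathcal Y|(1/n_T+1/n_S)$. Lastly, $D$ must be known. For actual samples and the K-L divergence, the closest results that we know of are those of Balasundaram et al. (2026). They give the order of the risk when the source is known and uniform, and an upper bound when the source is sampled.

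We remove the four restrictions. In exchange, our results are sharp as the alphabet grows, whereas the theorem of [RTL] is exact within its surrogate. The contributions are the following:

- We determine the minimax K-L and Hellinger risks up to a factor $1+o(1)$. This holds uniformly over all radii, all source sample sizes, and all target sample sizes at least as large as the alphabet. For the K-L divergence we also adapt to an unknown radius.
- For targets with large expected counts, we give the risk in closed form, and an explicit algorithm that attains it for three distance measures without using the radius.
- We show that large counts are necessary for the closed form. For close tasks, the worst-case gain from the target samples is one quarter of what the Gaussian model predicts.

All proofs are in the appendices.

## 2 PROBLEM FORMULATION

### 2.1 NOTATIONS AND DEFINITIONS

We identify the data-label space $\mathcal X\times\mathcal Y$ with $\{1,\dots,k\}$, where $k\ge3$. We observe $n\ge1$ i.i.d. samples from the target $P=(p_i)$ and, independently, $m\ge1$ from the source $S=(s_i)$. The counts are $N_i$ and $M_i$, and the empirical distributions are $\hat P$ and $\hat S$. Put
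$$a=n/k,\qquad b=m/k.$$
The letters $C,c$ denote positive absolute constants that may change from line to line.

**Definition 2.1** (Distance measures). *For nonnegative vectors let $d(P,Q)=\sum_i\ell(p_i,q_i)$, where $\ell$ and the constant $c_d$ are as follows.*

| measure | $\ell(u,v)$ | $c_d$ |
|---|---|---|
| K-L divergence | $u\log(u/v)-u+v$ | $1/2$ |
| squared Hellinger distance | $\frac12(\sqrt u-\sqrt v)^2$ | $1/8$ |
| $\chi^2$-distance referenced by the target | $(u-v)^2/u$ | $1$ |

Each $\ell$ is jointly convex and homogeneous of degree one, hence subadditive. Moving $v$ toward $u$ decreases $\ell(u,v)$. As in Theorem 3.3 of [RTL], an estimate may be any nonnegative vector. Normalizing it never increases the K-L loss.

**Definition 2.2** (Single-letter risk). *Let $\pi$ be the law of a nonnegative integrable pair $(U,V)$. Given $(U,V)$, let $X\sim\mathrm{Poi}(aU)$ and $Y\sim\mathrm{Poi}(bV)$ be independent. Define*
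$$B_{a,b}(\pi)=\inf_\delta\mathbb E\,\ell(U,\delta(X,Y)),\qquad \Phi(a,b,\Delta)=\sup_{\pi\in\Pi(\Delta)}B_{a,b}(\pi),$$
*where $\Pi(\Delta)$ is the set of laws with $\mathbb EU=\mathbb EV=1$ and $\mathbb E\ell(U,V)\le\Delta$.*

The optimal rule $\delta$ is $\mathbb E[U|X,Y]$ for K-L and $\mathbb E[\sqrt U|X,Y]^2$ for Hellinger.

### 2.2 MINIMAX FORMULATION

Let $\Delta\in[0,\infty]$. Expectations below are taken under the multinomial laws of the counts.

**Formulation I (arbitrary targets):**
$$\mathcal R(\Delta)=\inf_Q\ \sup_{(P,S):\,d(P,S)\le\Delta}\mathbb E\,d(P,Q).$$
This is problem (4) of [RTL] before any surrogate is introduced, with the worst case taken over both unknown distributions.

**Formulation II (dense targets):** $\mathcal R_\lambda(\Delta)$ is defined in the same way, under the additional constraint $\min_i np_i\ge\lambda$. Thus $\mathcal R_0=\mathcal R$.

## 3 ANALYSES FOR ARBITRARY DISTRIBUTIONS

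### 3.1 SOLUTION OF FORMULATION I

**Theorem 3.1.** *Let $d$ be the K-L divergence or the squared Hellinger distance. For all $k,n,m,\Delta$,*
$$\Phi(a,b,\Delta)-\frac{Ck^{2/3}\log k}{n}\ \le\ \mathcal R(\Delta)\ \le\ \Phi(a,b,\Delta)+\frac{C\log^2k}{n}.\tag{1}$$
*The upper bound is attained by an estimator of the form $q_i=\delta(N_i,M_i)/k$. Moreover,*
$$\lim_{k\to\infty}\ \sup_{n\ge k,\ m\ge1,\ \Delta\ge0}\left|\frac{\mathcal R(\Delta)}{\Phi(n/k,m/k,\Delta)}-1\right|=0.\tag{2}$$

**Remark 3.2.** To first order, the dimension enters only through the numbers of samples per symbol. Statement (2) also covers very abundant and very close sources, for which the risk is smaller than the error terms in (1).

### 3.2 UNKNOWN TASK DISTANCE

**Theorem 3.3.** *Let $d$ be the K-L divergence. There is an estimator $Q$, depending only on the samples and on $k$, such that for every pair $(P,S)$,*
$$\mathbb E\,d(P,Q)\le\Phi\big(a,b,d(P,S)\big)+\frac{C\sqrt{k\log k}}{n}.$$

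For $n\ge k$, it follows from (2) and Lemma A.1(e) that this estimator is asymptotically minimax at all radii with $n\Delta/k+n/m\gg\sqrt{(\log k)/k}$.

## 4 DENSE CASE AND ALGORITHM

### 4.1 SOLUTION OF FORMULATION II

Define
$$\tau=\frac{n\Delta}{c_dk},\qquad\rho=\frac nm,\qquad G(\Delta)=\frac{\tau+\rho}{1+\tau+\rho},$$
with $G(\infty)=1$. Let $\psi$ be the projection onto $[-\lambda^{1/4},\lambda^{1/4}]$.

---
**Algorithm 1** Clipped Root Shrinkage

1. **Input:** counts $(N_i)$ and $(M_i)$, level $\lambda$
2. $W_i\leftarrow\psi\big(2\sqrt{nM_i/m}-2\sqrt{N_i}\big)$
3. $\hat\alpha\leftarrow k/\max(k,\|W\|^2)$
4. $z_i\leftarrow\max\big(1,\ 2\sqrt{N_i}+\hat\alpha W_i\big)$
5. **return** $q_i=z_i^2/(4n)$
---

**Theorem 4.1.** *Let $d$ be any of the three measures, and let $\lambda\ge16$. For every $P$ with $\min_inp_i\ge\lambda$, every $S$ and every $m$, Algorithm 1 satisfies*
$$\mathbb E\,d(P,Q)\le\frac{c_dk}{n}\Big[G\big(d(P,S)\big)+C(\lambda^{-1/4}+k^{-1/2})\Big].\tag{3}$$
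*Conversely, if $n\ge2\lambda k$, then for every $\Delta$ and $m$,*
$$\mathcal R_\lambda(\Delta)\ge\frac{c_dk}{n}\Big[G(\Delta)-C(\lambda^{-1/5}+k^{-1/2})\Big].\tag{4}$$

**Remark 4.2.** The main term equals $c_dk/(n+m_{\rm eff})$, where $1/m_{\rm eff}=1/m+\Delta/(c_dk)$. The source is therefore worth $m_{\rm eff}$ target samples. When the truncations in lines 2 and 4 are inactive, the output is
$$Q=\Big[(1-\hat\alpha)\sqrt{\hat P}+\hat\alpha\sqrt{\hat S}\Big]^2,\qquad\hat\alpha=\min\Big\{1,\frac{k}{8nH^2(\hat P,\hat S)}\Big\},$$
where $H^2$ is the squared Hellinger distance. This is the form found in Theorem 3.3 of [RTL], with a coefficient that no longer involves the radius.

### 4.2 NECESSITY OF LARGE COUNTS

Suppose the data are replaced by Gaussians with the matching Fisher information, and $d$ by its quadratic approximation. The best fixed linear combination then has worst-case risk $c_dkG/n$, so the Gaussian minimax risk is at most this value. The true risk can be larger, even with many samples per symbol on average.

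Let $k$, $n/k$ and $m/n$ tend to infinity with $\tau$ and $\lambda$ fixed, so that $G\to\tau/(1+\tau)$. Write $\underline r_\lambda(\tau)$ and $\overline r_\lambda(\tau)$ for the lower and upper limits of $n\mathcal R_\lambda/(c_dk)$.

**Theorem 4.3.** *Let $d$ be the K-L divergence or the squared Hellinger distance.*

*(a) For each $\lambda\ge0$ and all sufficiently small $\tau>0$, we have $\underline r_\lambda(\tau)>\tau/(1+\tau)$.*

*(b) For all $\tau>0$, we have $\overline r_0(\tau)\le\tau/(1+\tau/4)$. As $\tau\to0$, we have $\underline r_0(\tau)\ge\tau-\tau^2/4-o(\tau^2)$.*

*(c) At $\tau=1$, where $G\to1/2$, we have $\underline r_0>0.56$ for K-L and $\underline r_0>0.59$ for Hellinger.*

Using the source alone gives the normalized risk $\tau$. For small $\tau$, the target samples lower it by about $\tau^2$ in the Gaussian model, and by about $\tau^2/4$ in the true one. The radius condition in Theorem 3.1 of [RTL] reads $\tau\le1+\rho$, so these gaps occur inside its range.

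## 5 RELATED WORKS

### 5.1 TRANSFER BETWEEN DISCRETE DISTRIBUTIONS

[RTL] reduces its surrogate to the bounded normal mean problem (Berry, 1990; Marchand & Perron, 2002). Tong et al. (2021) and Zhang et al. (2026) optimize the weight of the source within a family of weighted estimators. The expression $G$ arises in such calculations and in the Gaussian theory of Pinsker (1980). Theorem 4.1 adds that it is optimal over all estimators for dense multinomial data, and attainable without the distance.

Balasundaram & Thangaraj (2026) study $\ell_2$ balls around a known distribution. For K-L balls around a known source, Balasundaram et al. (2026) prove the upper bound $\min\{\Delta,(k-1)/(2n)+o(1/n)\}$. For a uniform source they prove the lower bound $\frac{e^{-4}}{32}\min\{\Delta,\frac k{4n},\frac14\}$. Theorem 3.1 treats an unknown, sampled source and leaves no gap in the constant.

### 5.2 MINIMAX ESTIMATION AND SHRINKAGE

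Without a source, Braess & Sauer (2004) found the sharp K-L constant for a fixed alphabet, and Paninski (2004) gave variational bounds for $n$ proportional to $k$. Our reduction to one coordinate follows the compound decision idea of Robbins (1951) and the minimax Bayes method of Donoho & Johnstone (1994). Theorem 3.3 uses progressive mixtures, due to Barron, Catoni and Yang (see Yang, 2000). Algorithm 1 combines the shrinkage of James & Stein (1961) with truncation in the spirit of Efron & Morris (1972) and Stein (1981). Data-driven shrinkage of multinomial tables was studied by Fienberg & Holland (1973). Lemma E.1 is a Poisson counterpart of the derivative formula for the Gaussian mean-square error (Guo et al., 2011).

## 6 CONCLUSION

The minimax transfer problem for discrete data has a single-letter solution at every radius. The Gaussian value is correct for dense targets, where an explicit algorithm attains it, and it is too small in general. We have not found a general closed form for $\Phi$. We treat the $\chi^2$-distance, and adaptation under the Hellinger distance, only for dense targets. Continuous data are not addressed.

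## REFERENCES

- [RTL] *Robust Transfer Learning Based on Minimax Principle.* Anonymous manuscript.
- H. Balasundaram, A. Thangaraj. Distribution estimation with side information. arXiv:2601.08535, 2026.
- H. Balasundaram, S. S. Narashiman, P. Mathur, A. Thangaraj. Semantic smoothing for language models via distribution estimation and embeddings. arXiv:2605.07994, 2026.
- J. C. Berry. Minimax estimation of a bounded normal mean vector. *J. Multivariate Anal.*, 1990.
- D. Braess, T. Sauer. Bernstein polynomials and learning theory. *J. Approx. Theory*, 2004.
- D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 1994.
- L. Dümbgen, J. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statist. Probab. Lett.*, 2020.
- B. Efron, C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part II. *JASA*, 1972.
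- K. Fan. Minimax theorems. *PNAS*, 1953.
- S. Fienberg, P. Holland. Simultaneous estimation of multinomial cell probabilities. *JASA*, 1973.
- R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
- D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
- W. James, C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
- É. Marchand, F. Perron. On the minimax estimator of a bounded normal mean. *Statist. Probab. Lett.*, 2002.
- L. Paninski. Variational minimax estimation of discrete distributions under KL loss. *NIPS*, 2004.
- M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.
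- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- X. Tong, X. Xu, S.-L. Huang, L. Zheng. A mathematical framework for quantifying transferability in multi-source transfer learning. *NeurIPS*, 2021.
- Y. Yang. Mixing strategies for density estimation. *Ann. Statist.*, 2000.
- Q. Zhang et al. Unified optimization of source weights and transfer quantities in multi-source transfer learning. arXiv:2601.10779, 2026.

## A PROPERTIES OF THE SINGLE-LETTER RISK

Outside Appendix D, $\ell$ is the K-L or the Hellinger loss. We use the standard inequalities $(\sqrt u-\sqrt v)^2\le\ell_{KL}(u,v)\le(u-v)^2/v$.

As an infimum of linear functionals, $B_{a,b}$ is concave in $\pi$. Hence $\Phi$ is concave and nondecreasing in $\Delta$. By Poisson thinning, $B_{a,b}$ and $\Phi$ are nonincreasing in $a$ and in $b$.

**Lemma A.1.**

*(a) If $X\sim\mathrm{Poi}(w)$, then $\mathbb E\ell(w,X+1)\le1$. Also, $\Phi(a,b,\Delta)\le\log(1+1/a)\le1/a$.*

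*(b) $\Phi(0,b,\Delta)\le(\sqrt\Delta+b^{-1/2})^2$.*

*(c) If $\mathbb EU,\mathbb EV\le1$ and $\mathbb E\ell(U,V)+\ell(1-\mathbb EU,1-\mathbb EV)\le\Delta$ under $\pi$, then $\Phi(a,b,\Delta)\ge B_{a,b}(\pi)$.*

*(d) $\Phi(a,b,\gamma\Delta)\ge\gamma\,\Phi(\gamma a,\gamma b,\Delta)$ for $0<\gamma\le1$.*

*(e) If $a\ge1$, then $\Phi(a,b,\Delta)\ge c\min\{1/a,\ \Delta+1/b\}$.*

*Proof.* (a) It suffices to treat K-L. Since $\mathbb E[w/(X+1)]\le1$, Jensen's inequality gives $\mathbb E\log(w/(X+1))\le0$. This yields the first claim, and the second follows with the rule $(X+1)/(a+1)$.

(b) Take $\delta=(Y+1)/b$. For K-L, the risk is $\mathbb E\ell(U,V)+\mathbb E[U\log(V/\delta)]+1/b\le\Delta+1/b$. For Hellinger, use (a) and the triangle inequality in $L^2$.

(c) Give weight $1-\eta$ to $\pi$ and weight $\eta$ to the point
$$(1,1)+\tfrac{1-\eta}{\eta}\,(1-\mathbb EU,\ 1-\mathbb EV).$$
By subadditivity the mixture lies in $\Pi(\Delta)$. Its Bayes risk is at least $(1-\eta)B_{a,b}(\pi)$. Let $\eta\to0$.

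(d) Apply (c) to $(\gamma U,\gamma V)$, where the law of $(U,V)$ is in $\Pi(\Delta)$.

(e) Let $U$ be uniform on $\{0,w\}$. First take $V=U$ and $w=1/(a+b)$. The event $X=Y=0$ has probability at least $1/e$ under both values of $U$, so $B_{a,b}\ge cw$. Next take $V=w/2$ and $w=\min(\Delta,1/a)$. Then $\mathbb E\ell(U,V)\le w$ and $Y$ is uninformative, so the event $X=0$ gives $B_{a,b}\ge cw$. Apply (c) to both laws. ∎

For $t\ge1$, let $[z]_x$ be the projection of $z$ onto the nonempty compact interval
$$I(x)=\{z\ge e^{-t}:\ |\sqrt z-\sqrt x|\le\sqrt t\}.$$

**Lemma A.2** (Clipping). *Given a possibly random $w$, let $X$ be Poisson or binomial with mean $w$. For any random $z\ge0$ and any event $A$ on the same probability space,*
$$\mathbb E\,\ell(w,[z]_X)\le\mathbb E[\ell(w,z);A^c]+Ct^2\big(\mathbb P(A)+e^{-t}\big).$$

*Proof.* Let $Z=(\sqrt X-\sqrt w)^2$. The Chernoff bound for a tail starting at $x$ is at most $e^{-\ell_{KL}(x,w)}$, so $\mathbb P(Z>r)\le2e^{-r}$.

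For $v\in I(X)$, put $g=(\sqrt w-\sqrt v)^2\le2(t+Z)$. If $w\le4v$, then $\ell(w,v)\le(w-v)^2/v\le9g$. If $w>4v$, then $w\le4g$ and $\ell(w,v)\le w\log(w/v)\le w(w+t)$. Hence $\ell(w,[z]_X)\le C(t+Z)^2$ always. The event $A\cup\{Z>t\}$ therefore contributes at most $Ct^2(\mathbb P(A)+e^{-t})$.

Suppose that $Z\le t$. If $w\ge e^{-t}$, then $w\in I(X)$, and the projection does not increase the loss. If $w<e^{-t}$, then the left endpoint of $I(X)$ is $e^{-t}$. Any change made by the projection either moves $z$ toward $w$ or sends it to $e^{-t}$, where the loss is at most $e^{-t}$. In all cases $\ell(w,[z]_X)\le\ell(w,z)+e^{-t}$. ∎

We record one consequence. Suppose that the triples $(U,X,Y)$ generated by $(\pi,a,b)$ and by $(\pi',a,b')$ can be coupled to agree outside an event of probability at most $\eta$. Applying the lemma to $w=aU$ and to $a$ times the Bayes rule of the second model gives
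$$B_{a,b}(\pi)\le B_{a,b'}(\pi')+Ct^2(\eta+e^{-t})/a.\tag{5}$$

**Lemma A.3.** *Put $\Psi=\Delta+1/b$. Along any sequence with $\Psi\to0$ and $a\Psi\to0$, we have $\Phi(a,b,\Delta)/\Phi(0,b,\Delta)\to1$.*

*Proof.* The ratio is at most one. By passing to subsequences, assume $b\Delta\to\beta_*\in[0,\infty]$.

Suppose that $\beta_*=\infty$. Let $U$ be uniform on $\{0,w\}$, and let $V$ be the constant that minimizes $\mathbb E\ell(U,\cdot)$. Then $\mathbb E\ell(U,V)=c_0w$ for a constant $c_0>0$, and $\ell(1-\mathbb EU,1-\mathbb EV)=O(w^2)$. So Lemma A.1(c) applies with some $w=(1-o(1))\Delta/c_0$. The event $X=0$ gives $B_{a,b}\ge e^{-aw}c_0w=(1-o(1))\Delta$, which matches Lemma A.1(b).

Suppose now that $\beta_*<\infty$. By Lemma A.1(b,d), $b\,\Phi(0,b,\beta/b)$ increases to a finite limit $\phi(\beta)$ as $b\to\infty$. The function $\phi$ is concave and nondecreasing, and it is positive by Lemma A.1(e). We claim that it is continuous at $0$, and hence everywhere.

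For Hellinger, the triangle inequality gives $\sqrt{\phi(\beta)}\le\sqrt\beta+\sqrt{\phi(0)}$. For K-L, let $\pi\in\Pi(\beta/b)$. The law of $(V,V)$ is in $\Pi(0)$, so for $0<\eta<1$ the rule $\delta=(1-\eta)\mathbb E[V|Y]+\eta(Y+1)/b$ satisfies $\mathbb E\ell(V,\delta)\le(\phi(0)+\eta)/b$. Let $g=\mathbb E[\log(V/\delta)|V]$, so that $g\le\log(1/\eta)$. On $\{V=0\}$, where $U=0$ almost surely, put $g=0$. Then
$$\mathbb E[\ell(U,\delta)|U,V]=\ell(U,V)+\mathbb E[\ell(V,\delta)|V]+(U-V)g.$$
Fenchel's inequality $(u-v)x\le\ell(u,v)+v(e^x-1-x)$, at $x=g/K$ with $K\ge1$, gives
$$(U-V)g\le K\ell(U,V)+Vg^2/(2K\eta).$$
Since $g\le\log(1/\eta)$, there is a constant $C_\eta$ with $g^2/(2\eta)\le C_\eta(e^{-g}-1+g)$. By Jensen's inequality, $V(e^{-g}-1+g)\le\mathbb E[\ell(V,\delta)|V]$. Therefore
$$\phi(\beta)\le(1+K)\beta+(1+C_\eta/K)(\phi(0)+\eta).$$
Letting $\beta\to0$, $K\to\infty$ and $\eta\to0$, in this order, proves the claim.

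It follows that $\limsup b\,\Phi(0,b,\Delta)\le\phi(\beta_*)$. For the other direction, fix $\beta\in[0,\beta_*)$, or $\beta=0$ if $\beta_*=0$. Fix also $b_0>0$ and $\pi\in\Pi(\beta/b_0)$. By Lemma A.1(d), eventually
$$b\,\Phi(a,b,\Delta)\ge b_0B_{ab_0/b,\,b_0}(\pi).$$
Here $ab_0/b\to0$. By dominated convergence, the Bayes rule at $(X,Y)=(0,y)$ converges to the Bayes rule based on $Y=y$ alone. Fatou's lemma shows that the lower limit of the right side is at least $b_0B_{0,b_0}(\pi)$. The supremum of this over $\pi$, $b_0$ and $\beta$ is $\phi(\beta_*)$. ∎

## B PROOF OF THEOREM 3.1

Set $t=\log k$. We use the minimax theorem of Fan (1953) in the following form. Let a real function be convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set. Then the minimum over the first and the supremum over the second commute.

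### B.1 UPPER BOUND

Let $\pi_{P,S}$ be the law of $(kp_i,ks_i)$ for a uniformly random $i$. It belongs to $\Pi(d(P,S))$. The upper bound in (1) is the case $\Pi=\Pi(\Delta)$ of the next lemma.

**Lemma B.1.** *Let $\Pi$ be a nonempty convex subset of $\Pi(\infty)$. There is a rule $\delta>0$ such that $q_i=\delta(N_i,M_i)/k$ has risk at most $\sup_\Pi B_{a,b}+Ct^2/n$ whenever $\pi_{P,S}\in\Pi$.*

*Proof.* Let $\mathcal D$ be the set of rules with $a\delta(x,y)\in I(x)$ for all $x,y$. It is convex, and compact in the product topology. On $\mathcal D\times\Pi$, the function $\mathbb E_\pi\ell(U,\delta(X,Y))$ is at most $Ct^2/a$, by Lemma A.2 with $A$ the whole space. It is affine in $\pi$, convex in $\delta$, and lower semicontinuous in $\delta$ by Fatou's lemma. By Lemma A.2 with $A=\emptyset$, its minimum over $\mathcal D$ is at most $B_{a,b}(\pi)+Ct^2/n$. The minimax theorem thus gives one $\delta\in\mathcal D$ with
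$$\sup_{\pi\in\Pi}\mathbb E_\pi\ell(U,\delta(X,Y))\le\sup_\Pi B_{a,b}+Ct^2/n.$$
For $\pi=\pi_{P,S}$, this expectation is the risk that the estimator would have if $N_i\sim\mathrm{Poi}(np_i)$ and $M_i\sim\mathrm{Poi}(ms_i)$.

To return to binomial counts, we use the known fact that the ratio of the $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ mass functions is at most $1/(1-p)$ (see Dümbgen & Wellner, 2020). Indeed, the ratio is largest at $\lceil np\rceil$. The logarithm of its maximum is continuous in $p$, tends to $0$ as $p\to0$, and has piecewise derivative $(\lceil np\rceil-np)/(1-p)\le1/(1-p)$.

Under either law, each coordinate has risk at most $Ct^2/n$ by Lemma A.2. If $p_i,s_i\le1/2$, the ratio bound shows that the change of law adds at most $C(p_i+s_i)t^2/n$ to the risk of coordinate $i$. For the other coordinates the same bound is immediate. Summing over $i$ finishes the proof. ∎

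### B.2 LOWER BOUND

The lower bound in (1) follows from the next lemma with $\lambda=0$.

**Lemma B.2.** *If $\pi\in\Pi(\Delta)$ and $aU\ge2\lambda$ almost surely, then $\mathcal R_\lambda(\Delta)\ge B_{a,b}(\pi)-Ck^{2/3}t/n$.*

*Proof.* Put $L=k^{1/3}t$ and $\epsilon=C_0k^{-1/3}t$, where $C_0$ is a large constant. Note that $\epsilon^2k/L=C_0^2\log k$. By Lemma A.1(a), the claim is trivial if $k$ is bounded or $n<k^{2/3}$. So assume $\epsilon\le1/10$ and $n\ge k^{2/3}\ge k/L$. The bounds involving $\Delta$ below hold trivially when $\Delta\in\{0,\infty\}$.

*Step 1: a bounded prior.* Let $A$ be the union of $\{U>L\}$, $\{V>L\}$, $\{\ell(U,V)>L\Delta\}$ and an independent event of probability $1/L$. Then $1/L\le\mathbb P(A)\le4/L$. On $A$, replace $(U,V)$ by the constant pair
$$\big(\mathbb E[U;A]+2\epsilon,\ \mathbb E[V;A]+2\epsilon\big)/\mathbb P(A).$$
Call the resulting law $\pi'$. Under $\pi'$, both means equal $1+2\epsilon$, both variables are at most $2L$, and $aU\ge2\lambda$. By Jensen's inequality and subadditivity, $\pi'$ also satisfies $\mathbb E\ell(U,V)\le\Delta$ and $\ell(U,V)\le L\Delta$.

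Let $b'=b+1/L$. Passing from $b$ to $b'$ adds a $\mathrm{Poi}(V/L)$ variable to $Y$. So the two models can be coupled to agree outside an event of probability $5/L$, and (5) gives
$$B_{a,b}(\pi)\le B_{a,b'}(\pi')+C\epsilon/a.\tag{6}$$

*Step 2: a random pair of tasks.* Draw $(U_i,V_i,X_i,Y_i)$, $i\le k$, independently from the model $(\pi',a,b')$. Put $\sigma=\sum U_i$, $\sigma'=\sum V_i$, $p_i=U_i/\sigma$ and $s_i=V_i/\sigma'$. Let $\mathcal E$ be the event that
$$\sigma,\sigma'\in[(1+\epsilon)k,(1+3\epsilon)k],\qquad\sum_i\ell(U_i,V_i)\le(1+\epsilon)k\Delta,$$
$$n\le\sum_iX_i\le(1+4\epsilon)n,\qquad\sum_iY_i\ge m.$$
By Bernstein's inequality, the first line fails with probability at most $Ce^{-c\epsilon^2k/L}$. Given parameters that satisfy it, $\sum X_i$ is Poisson with mean in $[(1+\epsilon)n,(1+3\epsilon)n]$, and $\sum Y_i$ is Poisson with mean at least $(1+\epsilon)(m+k/L)$. The same bound therefore applies to the second line. Thus $\mathbb P(\mathcal E^c)\le C/k$ when $C_0$ is large.

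The sum $\sum\ell(U_i,V_i)$ equals $\ell(\sigma,\sigma')+\sigma d(P,S)$ for K-L, and $\ell(\sigma,\sigma')+\sqrt{\sigma\sigma'}\,d(P,S)$ for Hellinger. Hence on $\mathcal E$ we have $d(P,S)\le\Delta$, and also $np_i\ge\lambda$.

*Step 3: reduction.* Let $Q$ be an estimator with worst-case risk $r$ in Formulation II, normalized in the K-L case. On $\mathcal E$, arrange the symbols counted by $(X_i)$ in random order and keep the first $n$. Likewise keep $m$ of the symbols counted by $(Y_i)$. Given the parameters and the two totals, these are independent i.i.d. samples from $P$ and $S$. Apply $Q$ to them.

Put $\hat\sigma=(1+\sum X_i)/a$. The K-L identity in Step 2, or the triangle inequality for Hellinger, gives on $\mathcal E$
$$\sum_i\ell(U_i,\hat\sigma q_i)\le(1+C\epsilon)k\,d(P,Q)+(1+1/\epsilon)\,\ell(\sigma,\hat\sigma).$$
By Lemma A.1(a), $\mathbb E\ell(\sigma,\hat\sigma)\le1/a$. Now estimate $U_i$ by $[a\hat\sigma q_i]_{X_i}/a$, with $q_i=0$ outside $\mathcal E$. Since the coordinates are independent, this estimate has risk at least $B_{a,b'}(\pi')$. Applying Lemma A.2 with the event $\mathcal E^c$ and averaging over $i$, we get
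$$B_{a,b'}(\pi')\le(1+C\epsilon)r+C(1/\epsilon+t^2)/n.$$
Together with (6) and $B_{a,b}(\pi)\le1/a$, this yields $r\ge B_{a,b}(\pi)-C\epsilon/a$. ∎

### B.3 UNIFORM RELATIVE ERROR

Take any sequence of parameters with $n\ge k\to\infty$, and let $\Psi=\Delta+1/b$. Along the terms with $a\Psi\ge k^{-1/4}$, the ratio in (2) tends to one by (1) and Lemma A.1(e). It remains to treat $a\Psi<k^{-1/4}$, in which case $\Psi\to0$ and $m\to\infty$.

For the lower bound, increase the target sample size to $n'=\lceil k^{3/4}/\Psi\rceil$, which cannot increase $\mathcal R$. With $a'=n'/k$, we have $k^{-1/4}\le a'\Psi\le2k^{-1/4}$. The case already treated and Lemma A.3 give
$$\mathcal R(\Delta)\ge(1-o(1))\Phi(a',b,\Delta)\ge(1-o(1))\Phi(0,b,\Delta)\ge(1-o(1))\Phi(a,b,\Delta).$$

For the upper bound, note that $\mathcal R(\Delta)$ is the supremum of the Bayes risks of finitely supported priors on admissible pairs. To see this, apply the minimax theorem to estimators with values in $[\eta,1]^k$, a restriction that costs at most $k\eta$, and let $\eta\to0$.

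Fix such a prior, with Bayes risk $r$, and fix $\gamma\in(0,1)$. Let the two sample sizes be independent Poisson variables with means $\gamma n$ and $\gamma m$. The prior average $\bar\pi$ of $\pi_{P,S}$ lies in $\Pi(\Delta)$. Applying its Bayes rule to each coordinate gives average risk $B_{\gamma a,\gamma b}(\bar\pi)$, which is at most $\Phi(a,b,\Delta)/\gamma$ by Lemma A.1(d). Conditionally on sample sizes at most $n$ and $m$, the average risk is at least $r$. This event has probability $1-o(1)$, whatever the prior. Hence $\mathcal R(\Delta)\le(1+o(1))\Phi(a,b,\Delta)/\gamma$. Letting $\gamma\to1$ proves (2). ∎

## C PROOF OF THEOREM 3.3

We use the progressive mixture bound (Yang, 2000). Take positive distributions $Q^1,\dots,Q^J$ and $h\ge0$ i.i.d. samples from $P$. Under the uniform prior on the $Q^j$, average the predictive distributions based on the first $0,1,\dots,h$ samples. The result has K-L risk at most $\min_jd(P,Q^j)+(\log J)/(h+1)$.

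Hold out $h=\lfloor n\sqrt{(\log k)/k}\rfloor$ target samples. Let $n_0=n-h\ge n/3$ and $\gamma=n_0/n$. For $j=1,\dots,k$, let $\Pi_j$ be the union of the sets $\Pi(\Delta)$ with $\Phi(\gamma a,b,\Delta)\le j/n_0$. It is convex because these sets are nested. For each nonempty $\Pi_j$, let $Q^j$ be the normalized estimator of Lemma B.1, computed from the $n_0$ remaining target samples and all source samples. Let $Q$ be the progressive mixture of the $Q^j$ on the held-out samples.

Let $\Delta=d(P,S)$. Since $\Phi(\gamma a,b,\Delta)\le k/n_0$, some $j\le k$ satisfies both $\pi_{P,S}\in\Pi_j$ and $j/n_0\le\Phi(\gamma a,b,\Delta)+1/n_0$. Hence
$$\mathbb E\,d(P,Q)\le\Phi(\gamma a,b,\Delta)+\frac{C\log^2k}{n}+\frac{\log k}{h+1}.$$
By monotonicity and Lemma A.1(a,d),
$$\Phi(\gamma a,b,\Delta)\le\Phi(\gamma a,\gamma b,\Delta)\le\frac{\Phi(a,b,\Delta)}\gamma\le\Phi(a,b,\Delta)+\frac{hk}{n_0n}.$$
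Each error term is at most $C\sqrt{k\log k}/n$. ∎

## D PROOF OF THEOREM 4.1

### D.1 UPPER BOUND

Put $\Delta=d(P,S)$, $\omega=\lambda^{1/4}$ and $\epsilon=\lambda^{-1/4}+k^{-1/2}$. Define
$$\mu_i=2\sqrt{np_i},\qquad\xi_i=2\sqrt{N_i}-\mu_i,\qquad\zeta_i=2\sqrt{nM_i/m}-\mu_i,\qquad\theta_i=2\sqrt{ns_i}-\mu_i.$$
Then $\mu_i\ge2\sqrt\lambda\ge4\omega$ and $W=\psi(\zeta-\xi)$. The vectors $\xi$ and $\zeta$ are independent.

With $f(x)=\ell(1,(1+x)^2)$, homogeneity gives
$$n\,\ell\big(p_i,(\mu_i+u)^2/(4n)\big)=\tfrac14\mu_i^2f(u/\mu_i).\tag{7}$$
For all three measures, Taylor expansion gives
$$(1+C|x|)^{-1}\le\frac{f(x)}{4c_dx^2}\le1+C|x|\qquad(0<|x|\le\tfrac12).\tag{8}$$

*Step 1: the noise.* Let $\xi_i^0=(N_i-np_i)/\sqrt{np_i}$. Then $|\xi_i|\le2|\xi_i^0|$ and $\xi_i^0-\xi_i=\xi_i^2/(4\sqrt{np_i})$. Using only $np_i\ge1$, we obtain
$$\mathbb E\xi_i^4\le C,\qquad\mathbb E(\xi_i-\xi_i^0)^2\le\frac C{np_i},\qquad|\mathbb E\xi_i|\le\frac C{\sqrt{np_i}},\qquad\mathbb E\xi_i^2\le1+\frac C{\sqrt{np_i}}.\tag{9}$$
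The vector $\xi^0$ is centered, and its covariance is at most the identity. Pearson's statistic $\|\xi^0\|^2$ has mean $k-1$ and the classical variance $2(k-1)+(\sum_ip_i^{-1}-k^2-2k+2)/n\le3k$. Hence, for every unit vector $v$,
$$\mathbb E\big|\|\xi\|^2-k\big|\le C\epsilon k,\qquad\mathbb E\langle\xi,v\rangle^2\le C\epsilon^2k.\tag{10}$$

*Step 2: the squared error.* Let $h=\xi+\hat\alpha W$, and write $W=\psi(\zeta)-\xi+\Gamma$. Since $\psi$ is nondecreasing and 1-Lipschitz, $|\Gamma_i|\le|\xi_i|$. Moreover, $\Gamma_i=0$ if $|W_i|+|\xi_i|<\omega$. So $|\Gamma_i|\le|\xi_i|(|W_i|+|\xi_i|)/\omega$. Using $\hat\alpha\|W\|^2\le k$ and $0<\hat\alpha\le1$, we get
$$\|h\|^2\le(1-\hat\alpha)k+\big|\|\xi\|^2-k\big|+2\hat\alpha\langle\xi,\psi(\zeta)\rangle+2\hat\alpha\langle\xi,\Gamma\rangle.$$
We have $\hat\alpha\|W\|\le\sqrt k$, and thus $\hat\alpha\|\psi(\zeta)\|\le\sqrt k+\|\xi\|$. The direction of $\psi(\zeta)$ is independent of $\xi$. By (10) and Cauchy–Schwarz, the third term has expectation at most $C\epsilon k$. The fourth term is at most $2(\sqrt k\,\|\xi\|_4^2+\|\xi\|_3^3)/\omega$, whose expectation is at most $Ck/\omega$. Therefore
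$$\mathbb E\|h\|^2\le k(1-\mathbb E\hat\alpha+C\epsilon).\tag{11}$$

*Step 3: the coefficient.* We claim that $\mathbb E\hat\alpha\ge(1+\tau+\rho)^{-1}-C\epsilon$. This is trivial if $\rho>\sqrt\lambda$ or $\tau=\infty$, so assume otherwise. For all real $u,v$,
$$\psi(u-v)^2\le\psi(u)^2-2uv\,\mathbb 1\{|u|\le\omega\}+v^2.$$
Apply this to $(\zeta_i,\xi_i)$ and sum over $i$. By independence and (10), the cross term has absolute mean at most $C\epsilon\sqrt k\,\mathbb E\|\psi(\zeta)\|$. Thus
$$\mathbb E\max(k,\|W\|^2)\le(1+C\epsilon)\big(k+\mathbb E\|\psi(\zeta)\|^2\big).$$

If $|\theta_i|>\omega$, then $\psi(\zeta_i)^2\le\psi(\theta_i)^2$. If $|\theta_i|\le\omega$, then $ns_i\ge\lambda/4$, so $ms_i\ge\sqrt\lambda/4\ge1$. In that case write $\zeta_i=\theta_i+2\sqrt\rho\,(\sqrt{M_i}-\sqrt{ms_i})$. The bounds (9), applied to the source count, give $\mathbb E\zeta_i^2\le(1+C\epsilon)(\theta_i^2+\rho)$.

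Finally, (7), (8) and the monotonicity of $\ell$ give $c_d\psi(\theta_i)^2\le(1+C\epsilon)\,n\ell(p_i,s_i)$. Summing over $i$,
$$\mathbb E\max(k,\|W\|^2)\le(1+C\epsilon)k(1+\tau+\rho).$$
Jensen's inequality now proves the claim. By (11), $\mathbb E\|h\|^2\le k(G+C\epsilon)$.

*Step 4: the loss.* Since $\mu_i\ge1$, we have $|z_i-\mu_i|\le|h_i|$. For $|x|>1/2$ with $1+x\ge1/\mu_i$, all three measures satisfy $f(x)\le C\mu_ix^4$. Also, $|h_i|>\mu_i/2\ge2\omega$ implies $|h_i|\le2|\xi_i|$. With (7) and (8), these facts give
$$n\,\ell(p_i,q_i)\le c_dh_i^2+C(|h_i|^3+\xi_i^4)/\sqrt\lambda.$$
Since $\sum_i|\hat\alpha W_i|^3\le\omega k$, the last terms have total expectation at most $C\omega k/\sqrt\lambda\le C\epsilon k$. This proves (3). ∎

### D.2 LOWER BOUND

We use the matrix van Trees inequality (see Gill & Levit, 1995). Consider a smooth model with positive probabilities on a finite sample space, and a compactly supported $C^1$ prior density with finite Fisher information. The Bayes mean-square error matrix of any estimator is at least the inverse of the sum of the mean model information and the prior information.

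Let $T=\min(\lambda^{1/5},k^{1/2})$. We may assume that $T$ exceeds a large constant, since (4) is otherwise trivial. Let $J=\lfloor T^2\rfloor$, and split the alphabet into blocks with sizes in $[J,2J)$. Let $\mathcal V$ be the space of vectors that sum to zero on each block, so $\dim\mathcal V\ge k(1-1/J)$. For $x,y\in\mathcal V$, put
$$kp_i=1+x_i/\sqrt a,\qquad ks_i=1+(x_i+y_i)/\sqrt a.$$

Let $\tau'=(1-C_1/T)\min(\tau,T)$, with $C_1$ a large constant. On a block whose zero-sum space has dimension $j$, consider the density proportional to $(1-\|u\|^2/(jv))_+^T$. Under it, $\|u\|^2/(jv)$ has the law $\mathrm{Beta}(j/2,T+1)$. Its Fisher information matrix is therefore
$$\frac{T}{T-1}\cdot\frac{j+2T}{jv}\,I\ \preceq\ \frac{1+C/T}{v}\,I.$$
Draw all blocks of $x$ and $y$ independently from these densities, with $v=T$ for $x$ and $v=\tau'$ for $y$. If $\tau'=0$, set $y=0$ and omit its terms below.

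We have $|x_i|,|y_i|\le\sqrt{2T^3}$ and $a\ge2T^5$. So $kp_i$ and $ks_i$ lie in $[1-2/T,1+2/T]$, and $np_i\ge\lambda$. On this range, $\ell(p,q)=(1+O(1/T))\,c_dk(p-q)^2$. Since $\|y\|^2\le k\tau'$, we get $d(P,S)\le(1+C/T)c_dk\tau'/n\le\Delta$. The prior is thus supported on admissible pairs.

Projecting each $kq_i$ onto the same interval does not increase the loss. After this projection, $\hat x_i=\sqrt a(kq_i-1)$ satisfies $d(P,Q)\ge(1-C/T)\,c_d\|\hat x-x\|^2/n$.

The multinomial information is the quadratic form $n\sum(\mathrm dp_i)^2/p_i+m\sum(\mathrm ds_i)^2/s_i$. So the total information is at most $1+C/T$ times
$$(1+1/T)\|\mathrm dx\|^2+\|\mathrm dx+\mathrm dy\|^2/\rho+\|\mathrm dy\|^2/\tau'.$$
Taking the Schur complement in the van Trees inequality gives
$$\mathbb E\|\hat x-x\|^2\ge\frac{(1-C/T)\dim\mathcal V}{1+1/T+1/(\rho+\tau')}\ge k(G-C/T).$$
This proves (4). ∎

## E PROOF OF THEOREM 4.3

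### E.1 LOWER BOUNDS

Fix $w_0=2\lambda$ and $w=w_0+h$ with $h>0$. Let $aU$ equal $w_0$ with probability $\eta\in(0,1)$, and $w$ otherwise. Let $aV$ be the constant that attains
$$F(\eta)=\min_v\big[\eta\,\ell(w_0,v)+(1-\eta)\,\ell(w,v)\big].$$
The count $Y$ is uninformative. Hence $aB_{a,b}=\mathbb EF(\eta_X)$, where $\eta_X$ is the posterior probability of $w_0$. Also,
$$\mathbb E\ell(U,V)+\ell(1-\mathbb EU,1-\mathbb EV)=F(\eta)/a+O(a^{-2}).$$
If $F(\eta)<c_d\tau$, then for large $a$ the mixtures in the proof of Lemma A.1(c) lie in $\Pi(\Delta)$ and satisfy $aU\ge2\lambda$. Lemma B.2 gives
$$\underline r_\lambda(\tau)\ge\mathbb EF(\eta_X)/c_d.\tag{12}$$
This extends to $F(\eta)=c_d\tau$ by decreasing $w$ slightly and passing to the limit.

The likelihood ratio of $\mathrm{Poi}(w_0)$ to $\mathrm{Poi}(w)$ is at most $e^h$, and its variance under $\mathrm{Poi}(w)$ is $e^{h^2/w}-1$. As $\eta\to0$, we therefore have $\eta_X=O(\eta)$ uniformly, $\mathbb E\eta_X=\eta$, and $\operatorname{Var}\eta_X=\eta^2(e^{h^2/w}-1)+o(\eta^2)$. Moreover $F(0)=0$ and $F'(0)=\ell(w_0,w)$. Choose $\eta$ small with $F(\eta)=c_d\tau$. Taylor expansion in (12) gives
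$$\underline r_\lambda(\tau)\ge\tau-\kappa\tau^2-o(\tau^2),\qquad\kappa=\frac{c_d\,|F''(0)|\,(e^{h^2/w}-1)}{2\,\ell(w_0,w)^2}.$$
For K-L, the minimizer $v$ is the mean $w-\eta h$, and $F''(0)=-h^2/w$. For Hellinger, $F(\eta)=\eta(1-\eta)\ell(w_0,w)$.

If $\lambda=0$, both measures give $\kappa=(e^w-1)/(4w)$, which tends to $1/4$ as $w\to0$. This proves the lower bound in (b), and (a) for $\lambda=0$.

If $\lambda>0$, let $h\to0$. For K-L, $\ell(w_0,w)=\frac{h^2}{2w}\big(1+\frac h{3w}+O(h^2)\big)$, so $\kappa=1-\frac{2h}{3w}+O(h^2)$. For Hellinger, $\ell(w_0,w)=\frac{h^2}{8w}\big(1+\frac h{2w}+O(h^2)\big)$, so $\kappa=1-\frac h{2w}+O(h^2)$. Thus $\kappa<1$ for a small fixed $h$, which proves (a).

For (c), take $w_0=0$. For K-L, the choice $\eta=1/2$ and $w=1/\log2$ gives $F(\eta)=c_d$, and the right side of (12) is $we^{-w}\log(1+e^w)>0.56$. For Hellinger, the choice $\eta=1/3$ and $w=9/8$ gives $F(\eta)=c_d$, and the right side is $3/(2+e^{9/8})>0.59$.

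### E.2 UPPER BOUND

**Lemma E.1.** *For every $\pi$, we have $1/B_{a,b}(\pi)\ge1/B_{0,b}(\pi)+a/(4c_d)$.*

*Proof.* First suppose that $U\le L$ for some $L\ge1$. For each $y$, put $f_j=\mathbb E[U^je^{-aU};Y=y]$, so that $\partial_af_j=-f_{j+1}$. Values of $y$ with $f_1=0$ contribute no risk and are omitted. Given $(X,Y)=(x,y)$, the posterior moments of $U$ are $u_j=f_{x+j}/f_x$. Let $\varrho$ be the posterior risk, so $B=B_{a,b}(\pi)=\mathbb E\varrho$.

Up to a term independent of $a$, we have $B=-\sum_{x,y}a^xA_x/x!$, where
$$A_x=f_{x+1}\log(f_{x+1}/f_x)\ \text{ for K-L},\qquad A_x=f_{x+1/2}^2/(2f_x)\ \text{ for Hellinger}.$$
Both $|A_x|$ and $|\partial_aA_x|$ are at most $C_LL^x\,\mathbb P(Y=y)$, for a constant $C_L$ depending on $L$. We may therefore differentiate term by term, which gives
$$-\partial_aB=\sum_{x,y}\frac{a^x}{x!}(A_{x+1}+\partial_aA_x)=\mathbb E\Xi,\qquad\Xi=(A_{x+1}+\partial_aA_x)/f_x.$$

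For K-L, put $r=u_2/u_1^2\ge1$. Then $\Xi=u_1^2(r\log r-r+1)\ge\frac12(u_1\log r)^2$. Jensen's inequality gives $\varrho\le u_1\log r$, so $\Xi\ge\varrho^2/2$.

For Hellinger, $\Xi=(u_{3/2}-u_{1/2}u_1)^2/(2u_1)$. Cauchy–Schwarz gives $u_{3/2}\ge u_1^2/u_{1/2}$ and $u_1\ge u_{1/2}^2$. So $\Xi\ge\frac12(u_1-u_{1/2}^2)^2=2\varrho^2$.

In both cases $-\partial_aB\ge B^2/(4c_d)$, and integration proves the claim for bounded $U$.

In general, let $\pi_L$ be the law of $(U\wedge L,V)$. Since $\ell(u\wedge L,v\wedge L)\le\ell(u,v)$, we have $B_{0,b}(\pi_L)\le B_{0,b}(\pi)$. Letting $L\to\infty$ and then $t\to\infty$ in (5) gives $B_{a,b}(\pi)\le\liminf_LB_{a,b}(\pi_L)$. The claim for $\pi$ follows. ∎

In the limit of Theorem 4.3, Lemma A.1(b) gives $a\Phi(0,b,\Delta)/c_d\le\tau+o(1)$. Lemma E.1 and the upper bound in (1) then yield $\overline r_0(\tau)\le(1/\tau+1/4)^{-1}$. This completes the proof of Theorem 4.3. ∎
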